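# An Elementary Calibration Proof for Batch Policy Optimization in One-step Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gummadi, Harris and Schuurmans showed that a reversed KL divergence plus a squared error is a strongly convex surrogate, calibrated for entropy regularized expected reward. We prove this theorem, with the same constants and generality, from two inequalities: $1/z\ge 1$ on $(0,1]$, and $ab\le a^2+b^2/4$. The proof uses no Hessian or Taylor expansion, and neither Pinsker's inequality nor Hoeffding's lemma. We also reduce their theorem on exponentially many local maxima to one sum-of-squares identity. We then recover their guarantees for partially observed rewards, adding a capacity assumption for the finite sample bound.

## 1 Introduction

In cost-sensitive classification and batch contextual bandits, a policy is learned from a fixed record of contexts and rewards. The first problem reveals every action's reward, and the second reveals only that of the action taken. Chen et al. [1] showed that expected reward is a badly behaved objective for softmax policies, and proposed a convex surrogate for it. Their main theorem [1, Theorem 3] states that the surrogate is calibrated, and their bandit guarantees rest on it. Later work has used the surrogate in policy iteration [2] and the negative result in large action spaces [3].

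The theorem reduces to an inequality between softmax distributions $\pi$ and $p$ whose logits differ by a vector $d$:

$$\mathrm{KL}(\pi\|p)\ \le\ \mathrm{KL}(p\|\pi)+\tfrac14\|d\|^2. \tag{1}$$

We know of two existing approaches. The proof in [1] follows Norouzi et al. [4], who use two Taylor expansions to express the difference of the divergences as a difference of Hessians. A shorter approach discards $\mathrm{KL}(p\|\pi)$ and shows $\mathrm{KL}(\pi\|p)\le\frac14\|d\|^2$. This requires a sharp curvature estimate, such as Böhning's Hessian bound [5], Hoeffding's lemma [6], or the KL-logit inequality that Mei et al. derive from Pinsker's inequality [7, Lemma 27].

In this paper we observe that no sharp estimate is needed if $\mathrm{KL}(p\|\pi)$ is kept. The *sum* of the two divergences is an inner product. Completing a square in it leaves a remainder $\|\pi-p\|^2$, which a crude coordinatewise bound absorbs.

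The ingredients are classical: the formula for Jeffreys' symmetrized divergence, and the Euclidean strong convexity of negative entropy. The closest argument is that of Mei et al. [7], who also play an inner product against a quadratic lower bound. Its Euclidean version, used for bounded densities in [8, Lemma 20], gives $\frac12\|d\|^2$, which is too large by a factor of two. Our contribution is to see that the divergence already present in the surrogate makes up exactly this factor.

We also give a derivative-free proof of the negative result, and then turn to partially observed rewards. None of our proofs relies on a result from the cited papers.

## 2 Cost-sensitive Classification

There are $K$ actions, and each context $x\in X$ comes with a reward vector $r\in\mathbb R^K$. A model is a measurable map $q:X\to\mathbb R^K$, and $\mathcal Q$ is the set of all models. The policy of $q$ is $f\circ q$, where

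$$f(q)=e^{q-F(q)},\qquad F(q)=\log\sum_a e^{q_a}. \tag{2}$$

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\Delta^K$ is the probability simplex, and $\mathbf 1_a$ is the $a$th unit vector. Exponentials, logarithms and addition of scalars act coordinatewise. We write $\mathrm{KL}(\pi\|p)=\pi\cdot(\log\pi-\log p)$.

The need for a surrogate is visible with one context. As in the construction of [1], a linear model here has logits $\Phi w$, where the rows of $\Phi$ are action features and the weights $w$ are shared.

**Theorem 1** ([1, Theorem 1]) *For every $t\ge1$ there are $K=5t$ actions, features $\Phi\in\mathbb R^{K\times t}$ and rewards $r\in\mathbb R^K$ for which $w\mapsto r\cdot f(\Phi w)$ has at least $2^t$ strict local maxima.* (**The appendix contains every proof.**)

We keep the features of [1], including their use of one block of actions per coordinate. Such tilings go back at least to [9]. We change only the rewards, choosing them so that each block contributes a perfect square. This removes the analysis of critical points.

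### 2.1 Calibrated Strongly Convex Surrogate

Fix $\tau>0$. The *smoothed risk* of a policy $\pi$ and its *suboptimality gap* are

$$\begin{aligned}
\mathcal S_\tau(\pi,r,x)&=-r\cdot\pi(x)+\tau\,\pi(x)\cdot\log\pi(x),\\
\mathcal G_\tau(\pi,r,x)&=\mathcal S_\tau(\pi,r,x)-\inf_{q\in\mathcal Q}\mathcal S_\tau(f\circ q,r,x).
\end{aligned} \tag{3}$$

Replacing $r$ by $r-v$, for a scalar baseline $v$, adds $v$ to the risk and leaves the gap unchanged. (This shift is printed as $-v$ in [1], which does not affect the result.)

A loss $L$ with $L^*(r,x)=\inf_{q\in\mathcal Q}L(q,r,x)$ is *calibrated* for the smoothed risk, with calibration function $\delta$, if for all $\epsilon>0$, $q$, $r$ and $x$,

$$L(q,r,x)-L^*(r,x)<\delta(\epsilon,x)\quad\Longrightarrow\quad\mathcal G_\tau(f\circ q,r,x)<\epsilon. \tag{4}$$

The surrogate is built from the Bregman divergence

$$D_F(q\|s)=F(q)-F(s)-f(s)\cdot(q-s)=\mathrm{KL}\big(f(s)\,\|\,f(q)\big), \tag{5}$$

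where the second equality is the substitution $\log f(q)=q-F(q)$. We can now state the main theorem.

**Theorem 2** ([1, Theorem 3]) *For any $v\in\mathbb R$ and $\tau>0$, the loss*

$$L(q,r,x)=\tau D_F\!\left(q(x)+\tfrac v\tau\,\Big\|\,\tfrac r\tau\right)+\tfrac\tau4\left\|q(x)-\tfrac{r-v}\tau\right\|^2 \tag{6}$$

*is $\frac\tau2$-strongly convex in $q(x)$, has $L^*(r,x)=0$, and satisfies*

$$\mathcal G_\tau(f\circ q,r-v,x)\le L(q,r,x). \tag{7}$$

*In particular, $L$ is calibrated for $\mathcal S_\tau(f\circ q,r-v,x)$ with $\delta(\epsilon,x)=\epsilon$.*

### 2.2 Comparison with Earlier Proofs

The table lists what each approach must establish to obtain (1).

| Approach | Steps required |
|---|---|
| Difference of divergences [1, 4] | Two Taylor expansions, the Hessian of $F$, and bounds on it at two intermediate points |
| Sharp Hessian bound [5] | The Hessian of $F$, the eigenvalue bound $\frac12$, and Taylor's theorem |
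| Hoeffding's lemma [6] | The lemma with its sharp constant, and a comparison of the range of $d$ with $\lVert d\rVert$ |
| KL-logit inequality [7] | Pinsker's inequality, Hölder's inequality, a completed square, an optimal shift of $d$, and the same range comparison |
| This paper | The bound $1/z\ge1$ under an integral, and a completed square |

The middle three approaches prove the stronger softmax bound $\mathrm{KL}(\pi\|p)\le\frac14\|d\|^2$, which calibration does not require. Our one integral estimate also supplies the convexity of $L$ and both infima, so no stationary points need to be computed.

The proof does not establish that stronger bound implicitly. Indeed, it extends to regularizers for which the stronger bound is false. Let $\Omega$ be continuous on $\Delta^K$, with $\Omega-\frac12\|\cdot\|^2$ convex. Let $g(s)$ minimize $\mu\mapsto\Omega(\mu)-s\cdot\mu$ over $\Delta^K$, and let $\ell(s,\mu)$ be the excess of this function at $\mu$ over its minimum. This is the Fenchel-Young loss of [10]. For negative entropy, $g=f$ and $\ell(s,\mu)=\mathrm{KL}(\mu\|f(s))$.

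**Proposition 3** *For all $q,s\in\mathbb R^K$,*

$$\ell(s,g(q))\le\ell(q,g(s))+\tfrac14\|q-s\|^2.$$

*For $\Omega=\frac12\|\cdot\|^2$ and $K=2$, the constant $\frac14$ cannot be lowered and the term $\ell(q,g(s))$ cannot be removed.*

## 3 Batch Contextual Bandits

Now let $(x,r)$ be random, with $r$ integrable. An action $a\sim\beta(\cdot|x)$ is drawn independently of $r$ given $x$, and only the reward $r_a$ is observed. Define

$$\mathcal S_\tau(\pi)=\mathbb E[\mathcal S_\tau(\pi,r,x)],\qquad \mathcal G_\tau(\pi)=\mathcal S_\tau(\pi)-\inf_{q\in\mathcal Q}\mathcal S_\tau(f\circ q).$$

### 3.1 Reward Estimation

Following [1], the missing rewards are imputed from the model:

$$\hat r=\tau q(x)+\mathbf 1_a\,\lambda(x,a)\big(r_a-\tau q(x)_a\big). \tag{8}$$

If $\beta$ is positive and $\lambda(x,a)=1/\beta(a|x)$, averaging over $a$ gives $\mathbb E[\hat r|x]=\mathbb E[r|x]$. As in [1], the vector $\hat r$ is held fixed when the infima in (3) and (4) are taken.

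### 3.2 Calibrated Surrogate

Since Theorem 2 holds for every reward vector, it applies to each realization of $\hat r$.

**Theorem 4** ([1, Theorems 5 and 6]) *For every $q$, $v$, $\tau>0$ and observation $(x,a,r_a)$,*

$$L(q,\hat r,x)\ \ge\ \tau D_F\!\left(\tfrac{\hat r}\tau\,\Big\|\,q(x)+\tfrac v\tau\right)=\mathcal G_\tau(f\circ q,\hat r,x)\ \ge\ 0, \tag{9}$$

*and $L$ is calibrated for $\mathcal S_\tau(f\circ q,\hat r-v,x)$ with $\delta(\epsilon,x)=\epsilon$. For any estimate with $\mathbb E[\hat r|x]=\mathbb E[r|x]$,*

$$\mathbb E[L(q,\hat r,x)]\ \ge\ \mathbb E[\mathcal G_\tau(f\circ q,\hat r,x)]\ \ge\ \mathcal G_\tau(f\circ q)\ \ge\ 0. \tag{10}$$

### 3.3 Analysis

Let $\hat L(q)$ be the average of $L(q,\hat r,x)$ over $T$ i.i.d. observations. For a finite sample guarantee we assume:

- The rewards are bounded, $\beta(a|x)\ge\rho>0$, and $\lambda=1/\beta$.
- The model class is $\mathcal H=\{q_\theta:\theta\in\Theta\}$ for a bounded set $\Theta\subset\mathbb R^P$. The outputs $q_\theta(x)$ are bounded and Lipschitz in $\theta$, uniformly in $x$.

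The second condition covers bounded linear maps of a fixed bounded feature vector. It also covers the example in [1]: networks of fixed architecture with bounded inputs, bounded weights and Lipschitz activations.

**Theorem 5** *Under these assumptions, for all $v$ and $\tau,\delta>0$ there is a constant $A$, independent of $T$, with the following property. For each $\epsilon\ge A\log(2T)/T$, with probability at least $1-\delta$, every $q\in\mathcal H$ with $\hat L(q)<\epsilon$ has $\mathcal G_\tau(f\circ q)\le2\epsilon$.*

Since $\log(2T)\le2\sqrt T$, we may take $\epsilon=\tau C/\sqrt T$ with $C=2A/\tau$. This is the conclusion of [1, Theorem 8]. The proof uses a finite cover and a multiplicative Chernoff bound, a standard method [11], in place of Rademacher complexity and vector contraction.

### 3.4 Discussion

Theorem 5 is the only result for which we change the hypotheses of [1], and its constant depends on $P$. The conditions in [1] ask that $q(x)=Wz(x)$ with $W$ and $z$ bounded. If $z$ may range over all bounded maps, no constant independent of $T$ exists.

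To see this, take $x$ uniform on $[0,1]$, $K=2$, $r=0$, $v=0$ and $\beta$ uniform. Let $q(x)=(z(x),0)$, where $z$ is $0$ at the sampled contexts and $1$ elsewhere. Then $\hat L(q)=0$, whereas

$$\mathcal G_\tau(f\circ q)=\tau\,\mathrm{KL}\big(f(1,0)\,\|\,f(0,0)\big)$$

is a positive constant for every $T$. Some restriction on capacity is therefore necessary.

## 4 Conclusion

The calibration theorem of [1] follows from adding the two KL divergences and completing a square. The argument also explains the weight $\frac14$ in the surrogate: it is the smallest weight that works for every $1$-strongly convex regularizer. The local maxima that motivate the surrogate can be read off from a sum of squares.

## References

[1] M. Chen, R. Gummadi, C. Harris and D. Schuurmans. Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*, 2019.

[2] N. Lazić, B. Hao, Y. Abbasi-Yadkori, D. Schuurmans and C. Szepesvári. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.

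[3] I. Aouali and O. Sakhi. Off-policy learning in large action spaces: Optimization matters more than estimation. arXiv:2509.03456, 2025.

[4] M. Norouzi, S. Bengio, Z. Chen, N. Jaitly, M. Schuster, Y. Wu and D. Schuurmans. Reward augmented maximum likelihood for neural structured prediction. *NIPS*, 2016.

[5] D. Böhning. Multinomial logistic regression algorithm. *Annals of the Institute of Statistical Mathematics*, 44:197–200, 1992.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020. arXiv:2005.06392.

[8] Z. Chen, D. Šiška and Ł. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

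[9] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[10] M. Blondel, A. Martins and V. Niculae. Learning with Fenchel-Young losses. *Journal of Machine Learning Research*, 21, 2020.

[11] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

# Appendix

## A Proofs for Section 2: Cost-sensitive Classification

**Theorem 1** *(Exponentially many local maxima.)*

*Proof:* Index the actions by $(i,k)$, with $1\le i\le t$ and $-2\le k\le2$. Give $(i,k)$ the logit $kw_i$, and let the rewards for $k=-2,\dots,2$ be $-1,6,-11,6,-1$. With $Z(w)=\sum_{i,k}e^{kw_i}$,

$$V(w):=r\cdot f(\Phi w)=-\frac1{Z(w)}\sum_{i=1}^t\big(e^{w_i}+e^{-w_i}-3\big)^2.$$

This vanishes at the $2^t$ points where every $w_i=\pm\operatorname{arcosh}\frac32$, and is negative everywhere else. ∎

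**Comment** Chen et al. suggest that a perturbation should make all but one of their maxima suboptimal. For our construction this is easy to prove.

Let $b(w)\in(0,1)$ be the total probability of the actions $(i,2)$. Since $Z$ has the same value at all zeros of $V$, the zero $w^+$ with positive coordinates has strictly larger $b$ than the others. Center disjoint closed balls at the other zeros, small enough to exclude $w^+$ and to have $b<b(w^+)$ throughout. On their boundaries $V\le-m$ for some $m>0$.

Now add $\eta\in(0,m)$ to the rewards of the actions $(i,2)$. The new objective $V+\eta b$ is negative on each boundary and positive at each center, so it has a local maximum inside each ball. These $2^t-1$ maxima have values below $\eta b(w^+)$, which is the value at $w^+$.

**Theorem 2** *(Strong convexity and calibration.)*

*Proof:* For positive probability vectors $p$ and $\pi$,

$$\mathrm{KL}(p\|\pi)=\sum_a\int_{p_a}^{\pi_a}\frac{z-p_a}{z}\,dz\ \ge\ \sum_a\int_{p_a}^{\pi_a}(z-p_a)\,dz=\tfrac12\|\pi-p\|^2. \tag{11}$$

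The first equality uses $\sum_a(\pi_a-p_a)=0$. The inequality holds because $1/z\ge1$, and $(z-p_a)\,dz$ is nonnegative in either direction of integration.

Write $q$ for $q(x)$, and put $\pi=f(q)$, $p=f(r/\tau)$ and $d=q-(r-v)/\tau$. By (2) and (5),

$$L=\tau\,\mathrm{KL}(p\|\pi)+\tfrac\tau4\|d\|^2,\qquad \mathcal S_\tau(f\circ q,r-v,x)=\tau\,\mathrm{KL}(\pi\|p)+v-\tau F(r/\tau).$$

Both divergences are nonnegative by (11) and vanish at $d=0$. Hence $L^*=0$, and the gap equals $\tau\,\mathrm{KL}(\pi\|p)$.

The vector $\log\pi-\log p$ differs from $d$ by a constant vector, which is orthogonal to $\pi-p$. Using $ab\le a^2+b^2/4$ and then (11),

$$\begin{aligned}
\mathrm{KL}(\pi\|p)+\mathrm{KL}(p\|\pi)&=(\pi-p)\cdot d\\
&\le\|\pi-p\|^2+\tfrac14\|d\|^2\\
&\le2\,\mathrm{KL}(p\|\pi)+\tfrac14\|d\|^2.
\end{aligned} \tag{12}$$

Subtracting $\mathrm{KL}(p\|\pi)$ and multiplying by $\tau$ gives (7), and hence calibration.

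Finally, $F$ is convex, since $D_F\ge0$ says that it has a supporting affine function at every point. As $L-\frac\tau4\|q\|^2$ is $\tau F(q)$ plus an affine function, $L$ is $\frac\tau2$-strongly convex. ∎

**Proposition 3** *(Other regularizers.)*

*Proof:* Put $\pi=g(q)$ and $p=g(s)$. The values of $\Omega$ cancel in the sum

$$\ell(s,\pi)+\ell(q,p)=(\pi-p)\cdot(q-s).$$

The function $\ell(q,\cdot)$ is $1$-strongly convex with minimum $0$ at $\pi$, so $\ell(q,p)\ge\frac12\|\pi-p\|^2$. The chain (12) now gives the inequality.

For $\Omega=\frac12\|\cdot\|^2$, take $q=(0,0)$ and $s=(1,-1)$. Then $\pi=(\frac12,\frac12)$ and $p=(1,0)$, and the inequality becomes the equality $\frac34=\frac14+\frac12$. Neither term on the right can be reduced. ∎

## B Proofs for Section 3: Batch Contextual Bandits

**Theorem 4** *(Imputed rewards.)*

*Proof:* Apply Theorem 2 to the vector $\hat r$. Its proof identifies the gap as $\tau\,\mathrm{KL}(f(q(x))\,\|\,f(\hat r/\tau))$, which by (5) is the middle term of (9). This proves (9), calibration, and the first inequality of (10).

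For any $q'\in\mathcal Q$,

$$\mathcal G_\tau(f\circ q,\hat r,x)\ \ge\ \mathcal S_\tau(f\circ q,\hat r,x)-\mathcal S_\tau(f\circ q',\hat r,x).$$

Given $x$, the right side is affine in $\hat r$. Taking expectations, first conditionally on $x$, yields

$$\mathbb E[\mathcal G_\tau(f\circ q,\hat r,x)]\ \ge\ \mathcal S_\tau(f\circ q)-\mathcal S_\tau(f\circ q').$$

The supremum of the right side over $q'$ is $\mathcal G_\tau(f\circ q)\ge0$. ∎

**Theorem 5** *(Finite samples.)*

*Proof:* Let $L_\theta=L(q_\theta,\hat r,x)$, with $\hat r$ computed from $q_\theta$ by (8). For each action $a$, this is a smooth function of $(q_\theta(x),r_a,1/\beta(a|x))$, and these arguments lie in a fixed compact box. Hence $0\le L_\theta\le B$ for some $B>0$, and $L_\theta$ is Lipschitz in $\theta$, uniformly over observations.

Take $A\ge2$, so that $\epsilon\ge1/T$. Choose one point of $\Theta$ from each cell that meets $\Theta$ in a grid whose mesh is a sufficiently small constant times $1/T$. This gives at most $cT^P$ points $\theta'$, with $c$ independent of $T$, such that every $L_\theta$ is uniformly within $\epsilon/4$ of some $L_{\theta'}$.

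If $q_\theta$ violates the conclusion, then $\hat L(q_\theta)<\epsilon$ and, by (10), $\mathbb E L_\theta>2\epsilon$. Some chosen point therefore satisfies

$$\hat L(q_{\theta'})<\tfrac54\epsilon\qquad\text{and}\qquad\mathbb E L_{\theta'}>\tfrac74\epsilon.$$

Fix $\theta'$ with the second property, and let $\gamma=1/(4B)$. For $0\le y\le\frac14$ we have $e^{-y}\le1-y+y^2/2\le1-\frac78y$. Thus $\mathbb E e^{-\gamma L_{\theta'}}\le e^{-49\gamma\epsilon/32}$. By independence and Markov's inequality,

$$\Pr\!\left[\hat L(q_{\theta'})<\tfrac54\epsilon\right]\le e^{(5/4-49/32)\gamma T\epsilon}\le e^{-\gamma T\epsilon/4}\le(2T)^{-A/(16B)}.$$

A union bound limits the failure probability to $c\,(2T)^{P-A/(16B)}$. For $A$ sufficiently large, this is at most $\delta$ for every $T\ge1$. ∎
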